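# On tail bounds for random recursive trees with unbounded edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the right tails of the internal path length and the Wiener index of random $b$-ary and linear recursive trees with weighted edges. For $b$-ary trees with bounded weights, Munsonius showed that a fixed relative deviation from the mean has probability at most $\exp(-c\log n\log\log n)$. We show that this fails for every unbounded weight distribution with finite mean. For independent unbounded weights with regular, at least exponentially decaying tails, we find the correct exponent, including its constant. For independent exponential weights we obtain asymptotic equivalents of the tail probabilities, for normalized deviations that tend to infinity and are at most $n^{1/6}$. The equivalent for the Wiener index has a stretched exponential factor and a phase transition at the attachment rule $1+3\deg$.

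## 1 Introduction

After centering and scaling, the internal path length and the Wiener index of many random trees jointly satisfy a recursion of sum type,
$$X_n\overset{d}{=}\sum_i A_i(I_n)X^{(i)}_{I_{n,i}}+d(I_n,\mathbf Z).$$
Here $I_n$ lists the sizes of the subtrees of the root and $\mathbf Z$ the weights of the edges leading to them. Tail bounds for such recursions usually require the toll $d$ to be bounded.

The classical case is quicksort, whose large deviations were determined by McDiarmid and Hayward (1996). Ali Khan and Neininger (2007) treated the Wiener index of binary search trees. Munsonius (2012) extended their method to $b$-ary recursive trees with bounded edge weights. For either functional $F_n$ and fixed $t>0$, he obtained
$$\mathbb P(|F_n-\mathbb EF_n|>t\,\mathbb EF_n)\le\exp(-ct\log n\log\log n)\tag{1}$$
for large $n$. He also gave a lower bound of this form for the Wiener index when some edge below each node has weight $1$. In this paper we show that boundedness cannot be relaxed at all, and we determine what replaces (1) for light-tailed weights.

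We treat the $b$-ary and the linear trees together. Fix
$$\beta\in\{-\tfrac12,-\tfrac13,\ldots\}\cup[0,\infty),\qquad \theta=\frac1{1+\beta}\in(0,2].$$
The tree $T_n$ has nodes $1,\ldots,n$ and root $1$. Node $n+1$ is attached to $v$ with probability proportional to $1+\beta\deg(v)$, where $\deg$ counts children. For $\beta=-1/b$ this is the $b$-ary recursive tree, and for $\beta\ge0$ it is the linear recursive tree.

The edge above $v\ge2$ has weight $Z_v$. Unless stated otherwise, the $Z_v$ are independent of the tree and are independent copies of a variable $Z\ge0$ with mean $\mu\in(0,\infty)$. If $s_v=s_v(n)$ is the size of the subtree at $v$, the internal path length and the Wiener index are
$$P_n=\sum_{v=2}^nZ_vs_v,\qquad W_n=\sum_{v=2}^nZ_vs_v(n-s_v).$$
Put $X_n^P=(P_n-\mathbb EP_n)/n$ and $X_n^W=(W_n-\mathbb EW_n)/n^2$. Our main result concerns exponential weights.

**Theorem 1.1.** *Let $Z$ be exponential with mean $1$. There are constants $c_P,c_W\in(0,\infty)$, depending only on $\beta$, such that for $x=x_n\to\infty$ with $x_n\le n^{1/6}$,*
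$$\mathbb P(X_n^P>x)\sim c_P\,x^{\theta-1}e^{-x}\tag{2}$$
*and*
$$\mathbb P(X_n^W>x)\sim c_W\exp\left(-4x+3(\pi\theta)^{2/3}x^{1/3}\right)\times\begin{cases}x^{(8\theta-7)/6},&\beta<3,\\ x^{-5/6}\log x,&\beta=3,\\ x^{-5/6},&\beta>3.\end{cases}\tag{3}$$

Both $\mathbb EP_n/n$ and $\mathbb EW_n/n^2$ have the form $\mu\theta\log n+\text{const}+o(1)$. So for the uniform recursive tree ($\beta=0$) with exponential weights and fixed $t>0$,
$$\mathbb P(W_n>(1+t)\mathbb EW_n)\sim c_t\,n^{-4t}(\log n)^{1/6}\exp\left(3(\pi^2t\log n)^{1/3}\right).$$

The transition in (3) reflects a change in the shape of the conditioned tree. Let $\mathcal A_{n,\delta}$ be the event that two children of the root each have a subtree with more than $(\frac12-\delta)n$ nodes.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, let $0<\delta<1/12$. If $\beta\le3$, then $\mathbb P(\mathcal A_{n,\delta}\mid X_n^W>x_n)\to1$. If $\beta>3$, then*
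$$\limsup_{n\to\infty}\mathbb P(\mathcal A_{n,\delta}\mid X_n^W>x_n)\le C\delta^{1-4\theta},$$
*where $C$ depends only on $\beta$.*

The next result also covers the *dependent model* of Munsonius (2012). There the tree is $b$-ary, and the vectors of the $b$ weights below the nodes are independent and identically distributed. Their entries are distributed as $Z$ but may depend on each other.

**Theorem 1.3.** *Let $Z$ be unbounded with finite mean, and let the weights be independent or follow the dependent model. Then for $F\in\{P,W\}$ and every fixed $t>0$,*
$$\mathbb P(F_n>(1+t)\mathbb EF_n)\ge\exp(-o(\log n\log\log n)).$$

Thus for $b$-ary trees, (1) holds if and only if the weights are bounded. To state the correct exponent, put $\kappa_P=1$, $\kappa_W=4$ and
$$H(z)=-\log\mathbb P(Z\ge z),\qquad \Lambda(x)=\inf_{z>0}\frac{\log x+H(z)}{z}.$$

**Theorem 1.4.** *Let the weights be independent and unbounded. Assume that $H(z)/z$ is asymptotically equivalent to a positive nondecreasing function as $z\to\infty$. Then for $F\in\{P,W\}$, fixed $t>0$ and $x=t\mu\theta\log n$,*
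$$-\log\mathbb P(F_n>(1+t)\mathbb EF_n)\sim\kappa_F\,x\,\Lambda(x).$$

For example:

| Weights | $\Lambda(x)$ is asymptotic to |
|---|---|
| gamma with scale $1$ | $1$ |
| Poisson | $\log\log\log n$ |
| $H(z)\sim z^p$ with $p>1$ | $p\,\big(\log\log n/(p-1)\big)^{1-1/p}$ |

Limit laws for weighted $b$-ary trees are due to Munsonius and Rüschendorf (2011). The logarithmic right tail of the quicksort limit was studied by Janson (2015) and Fill and Hung (2019). For one-dimensional fixed-point equations with finitely many summands, Alsmeyer and Dyszewski (2017) found, under suitable conditions, the domain of the moment generating function and, for bounded tolls, the logarithmic tail.

Without branching, the analogue of (2) is the gamma law of a perpetuity with beta factors and exponential summands; see Vervaat (1979) and Buraczewski et al. (2018). Fill and Janson (2009) give logarithmic tails for the Wiener index of simply generated trees. For the Wiener index of the present trees, we know of no earlier asymptotic equivalent of the tail for any weight distribution.

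Section 2 reduces the problem to the limit variables. Section 3 treats exponential weights and proves Theorems 1.1 and 1.2. Section 4 contains the general lower bound and the proofs of Theorems 1.3 and 1.4.

We write $f_P(s)=s$ and $f_W(s)=s(1-s)$, so that $\kappa_F=1/\max_{[0,1]}f_F$. The index $F$ is often dropped. A bar marks a quantity computed with all weights equal to $1$. The positive constants $c,C$ may change from line to line.

## 2 Estimates for general edge weights

Put $\alpha=1-\theta$. A subtree of size $s$ has total attachment weight $(s-\alpha)/\theta$, so it receives node $n+1$ with probability $(s-\alpha)/(n-\alpha)$. The subtrees of the root, each observed at the times when it grows, are independent copies of the whole process. They are also independent of those times.

We use the following facts; see Janson (2019, Theorem 1.5 and Lemma 3.2) and Pitman (2006, Section 3.2). The *masses* $L_v=\lim_n s_v(n)/n$ exist almost surely. The masses $V=(V_i)$ of the children of the root, in order of appearance, have law $\mathrm{GEM}(\alpha,\theta)$. Here $\mathrm{GEM}(\alpha,\gamma)$ is the stick-breaking law with independent fractions $\mathrm{Beta}(1-\alpha,\gamma+i\alpha)$, $i\ge1$, where $\mathrm{Beta}(\cdot,0)=\delta_1$. Its entries sum to $1$, and it is invariant under size-biased permutation.

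In particular, $V_1$ is $\mathrm{Beta}(\theta,1)$ and $V_2/(1-V_1)$ is $\mathrm{Beta}(\theta,2-\theta)$. Removing the size bias gives two formulas for a node of mass $s$. First, the expected number of its children with mass in $du$ is
$$\theta s^{1-\theta}u^{\theta-2}\,du.\tag{4}$$
Given such a child, the other children have masses $(s-u)V'$ with $V'\sim\mathrm{GEM}(\alpha,1)$.

Second, the expected number of ordered pairs of children with masses $u,u'$ and remainder $\eta=s-u-u'$ is
$$\frac{\theta}{\Gamma(\theta)}s^{1-\theta}(uu')^{\theta-2}\,du'\,\nu(d\eta),\qquad \nu(d\eta)=\frac{\eta^{1-\theta}\,d\eta}{\Gamma(2-\theta)}.\tag{5}$$
The other children then have masses $\eta V''$ with $V''\sim\mathrm{GEM}(\alpha,2-\theta)$. For $\theta=2$ we read $\nu=\delta_0$, and there are no other children. In all cases $\int e^{-p\eta}\nu(d\eta)=p^{\theta-2}$.

From (4) we get
$$\mathbb E\sum_iV_i\log V_i=-\frac1\theta,\qquad \mathbb E\sum_iV_i^2=\frac{\theta}{\theta+1},\qquad \mathbb E\sum_{v\ge2}L_v^2=\theta.$$

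The first lemma adapts the inductive argument of Rösler (1991).

**Lemma 2.1.** *For all $B\ge0$ we have $\mathbb E\prod_{v\ge2}(1+BL_v^2)\le e^{CB}$.*

*Proof.* Let $\Delta=1-\sum_iV_i^2\ge1-\max_iV_i$. By (4), $\mathbb P(\Delta\le u)\le Cu$. So $\Delta$ stochastically dominates a uniform variable on $[0,1/C]$, and $\mathbb Ee^{-w\Delta}\le(1+cw)^{-1}$ for $w\ge0$.

All $V_i$ but the largest satisfy $V_i^2\le V_i(1-V_i)$. Hence $\prod_i(1+BV_i^2)\le(1+B)e^{B\Delta}$. With $C_0=1+1/c$ this gives
$$\mathbb E\prod_i(1+BV_i^2)e^{C_0BV_i^2}\le e^{C_0B}(1+B)\,\mathbb Ee^{-B\Delta/c}\le e^{C_0B}.$$
Induction on $k$ bounds the mean of the product over the first $k$ generations by $e^{C_0B}$. Monotone convergence completes the proof. $\square$

Next we use martingales in the manner of Régnier (1989). For unit weights, related almost sure limits appear in Grübel and Michailow (2015) and Janson (2019).

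**Lemma 2.2.** *Both $\mathbb EP_n/n$ and $\mathbb EW_n/n^2$ have the form $\mu\theta\log n+\mathrm{const}+o(1)$. If $Z$ has an exponential moment, then $X_n^F$ converges in $L^2$ to a limit $X^F$, and for large $n$*
$$\mathbb P(|X_n^F-X^F|>Cn^{-1/10})\le\exp(-n^{1/5}).\tag{6}$$
*Moreover, with $Q=\sum_{v\ge2}Z_vL_v^2$,*
$$X^W=X^P-Q+\mu\theta,\qquad X^F=\mu\bar X^F+\sum_{v\ge2}(Z_v-\mu)f(L_v).\tag{7}$$

*Proof.* The means depend on $Z$ only through $\mu$, so we may assume throughout that $\mathbb Ee^{cZ}\le2$. Let $\mathcal F_n$ be generated by $T_n$ and its weights, and put $N=n-\alpha$. For $n\ge v$,
$$\ell_v(n)=\frac{s_v-\alpha}{N},\qquad q_v(n)=\frac{(s_v-\alpha)(s_v-\alpha+1)}{N(N+1)}$$
are bounded martingales with limits $L_v$ and $L_v^2$. Put
$$\tilde P_n=\sum_{v=2}^nZ_v\ell_v(n),\qquad \tilde Q_n=\sum_{v=2}^nZ_vq_v(n).$$
The term added by a new node has a deterministic conditional mean. Hence both sums are martingales after centering.

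Let $I_v$ indicate that node $n+1$ joins the subtree at $v$. The increments of $\ell_v$ and $q_v$ are at most $2(I_v+\ell_v(n))/n$ in modulus. If $D_v$ is the weighted depth of $v$, the increments of $\tilde P_n$ and $\tilde Q_n$ are therefore at most $2(D_{n+1}+\tilde P_n)/n$ in modulus. Also $\tilde P_n\le\mathbb E[D_{n+1}\mid\mathcal F_n]$.

To bound the depth, put $U_n=N^{-1}\sum_{v\le n}(\theta+\alpha\deg v)e^{cD_v}$. Then $U_1=1$ and
$$\mathbb EU_{n+1}=\frac{N+\alpha+\theta\,\mathbb Ee^{cZ}}{N+1}\,\mathbb EU_n\le\Big(1+\frac2n\Big)\mathbb EU_n.$$
Thus $\mathbb Ee^{cD_{n+1}}\le2\,\mathbb EU_n\le2n^2$, and $\|D_{n+1}\|_p\le C(p+\log n)$ for $p\ge2$.

Martingale differences satisfy $\|\sum d_k\|_p\le p(\sum\|d_k\|_p^2)^{1/2}$ (Burkholder, 1988). So both centered martingales are within $Cp(p+\log n)n^{-1/2}$ of their limits in $L^p$. Furthermore,
$$P_n=N\tilde P_n+\alpha\sum_{v=2}^nZ_v,\qquad \frac{W_n}{n^2}=\frac{P_n}{n}-\tilde Q_n+O\Big(\frac{P_n}{n^2}\Big).$$
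Here $\|\sum_{v\le n}(Z_v-\mu)\|_p\le Cp^2\sqrt n$ and $\|P_n\|_p\le Cn(p+\log n)$. Therefore
$$\|X_n^F-X^F\|_p\le Cp(p+\log n)n^{-1/2}.$$
Markov's inequality with $p=n^{1/5}$ gives (6).

Finally, $\mathbb E\tilde P_n=\mu\theta\sum_{v=2}^n(v-\alpha)^{-1}$, and
$$\tilde Q_n=\mathbb E\Big[\sum_{v=2}^nZ_vL_v^2\Bigm|\mathcal F_n\Big]\to Q\quad\text{in }L^1.$$
This gives the means and the first identity in (7). The second follows because $\sum_{v=2}^n(Z_v-\mu)\ell_v(n)$ is the conditional expectation, given $\mathcal F_n$, of the $L^2$-convergent series $\sum_{v\ge2}(Z_v-\mu)L_v$. $\square$

**Lemma 2.3.** *Let $Z$ have an exponential moment. Let $Z_{(i)}$ be the weight above the $i$th child of the root, and let $X^{P,i}$ be the limit variable of its subtree. Then almost surely*
$$X^P=\sum_iV_i\big(X^{P,i}+Z_{(i)}+\mu\theta\log V_i\big).\tag{8}$$
*Moreover, for $\lambda\ge0$,*
$$\mathbb Ee^{\lambda\bar X^P}\le\exp(C\lambda^2e^{2\lambda}).\tag{9}$$

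*Proof.* Write $\mathbb EP_k/k=\mu\theta\log k+r_k$, where $r_k$ converges. If $n_i$ are the sizes of the subtrees of the root, then
$$X_n^P=\sum_i\frac{n_i}n\big(X^{P,i}_{n_i}+Z_{(i)}+r_{n_i}\big)-r_n+\mu\theta\sum_i\frac{n_i}n\log\frac{n_i}n-\mu\theta\frac{\log n}n.$$
The terms with $i>j$ in the first sum have total $L^1$ norm at most $C\,\mathbb E\sum_{i>j}n_i/n$. This tends to $C\,\mathbb E\sum_{i>j}V_i$, so we may pass to the limit in that sum term by term.

Fatou's lemma for the second sum now gives "$\le$" in (8). Both sides of (8) have mean zero, so they are equal.

Iterating (8) gives $\bar X^P=\sum_{v\ge1}L_vd_v$ in $L^2$, summed by generations. The $d_v$ are independent copies of $d=1+\theta\sum_iV_i\log V_i$. This variable is centered and at most $1$. It is square integrable since $\mathbb E\log^2V_1<\infty$. Hence
$$\mathbb Ee^{2\lambda sd}\le1+Bs^2\quad(0\le s\le1),\qquad B=C\lambda^2e^{2\lambda}.$$
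The product of $e^{2\lambda L_vd_v}/(1+BL_v^2)$ over the first $k$ generations thus has mean at most $1$. The Cauchy–Schwarz inequality, Lemma 2.1 and Fatou's lemma yield (9). $\square$

## 3 Application to exponential edge weights

In this section $Z$ is exponential with mean $1$. We study $\Psi(\lambda)=\mathbb Ee^{\lambda X}$ as $\lambda\uparrow\kappa$, with the notation
$$(X,a,s_*)=\begin{cases}(X^P,\ \tfrac12,\ 1),&F=P,\\ (X^W-\theta,\ \tfrac13,\ \tfrac12),&F=W.\end{cases}$$
A node is *heavy* if its mass exceeds $a$, and *light* otherwise. There are finitely many heavy nodes. The function $f$ attains its maximum at $s_*$.

### 3.1 Decomposition along the heavy nodes

With $Z$ independent of the tree, put
$$Y(s)=Zf(s)+sX^P+\theta s\log s-\mathbf 1_{\{F=W\}}s^2Q.$$
This is the contribution of a subtree of mass $s$ together with the edge above it. Indeed, (7) and (8) give
$$X=\sum_iY_i(V_i),\qquad Y(s)=Zf(s)+\sum_iY_i(sV_i),$$
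with independent copies $Y_i$ of $Y$. Iterating through the heavy nodes, we obtain
$$X=\sum_{v\ge2\text{ heavy}}Z_vf(L_v)+\sum_{\substack{v\text{ light}\\ \text{with heavy parent}}}Y_v(L_v).\tag{10}$$
Given the masses that appear here, the summands are independent.

**Lemma 3.1.** *For $0<s\le a$ and $0\le\lambda\le17\kappa/16$, the function $h(s)=\mathbb Ee^{\lambda Y(s)}$ satisfies*
$$e^{-Cs\log(1/s)}\le h(s)\le e^{Cs}.$$

*Proof.* The lower bound is Jensen's inequality. For the upper bound, (7) gives
$$Y(s)\le s+s\bar X^P+\Big[(Z-1)f(s)+\sum_{v\ge2}(Z_v-1)f(sL_v)\Big].$$
We have $\lambda f\le17/18$ on $[0,a]$, and $\mathbb Ee^{w(Z-1)}\le1+Cw^2$ for $0\le w\le34/35$. Apply Hölder's inequality with exponent $36$ for $s\bar X^P$ and $36/35$ for the bracket. The two factors are bounded by (9) and Lemma 2.1. $\square$

For $\lambda<17\kappa/16$, the lemma provides the uniform integrability needed to factorize over infinitely many light subtrees. Set $h(0)=1$ and $h=0$ on $(a,1]$, and define
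$$\phi_0(s)=s^{\theta-1}\,\mathbb E\prod_ih(sV_i),\qquad \phi_1(s)=\mathbb E\prod_ih(sV_i'),\qquad \phi_2(s)=\mathbb E\prod_ih(sV_i'').$$
The vectors $V,V',V''$ have finite expected entropy. So Lemma 3.1 and Jensen's inequality give, for $j=1,2$,
$$\phi_0\le C\text{ on }(a,1],\qquad \phi_j(s)\le e^{Cs},\qquad |\log\phi_j(s)|\le Cs^{3/4}\ \ (s\le a).\tag{11}$$
For fixed $s$, all three functions are continuous in $\lambda$ by dominated convergence. Also $\phi_0(s)>0$ for $s<2a$, since $(V_1,V_2)$ can be arbitrarily close to $(\frac12,\frac12)$.

For $\lambda<\kappa$, the edge above a heavy node of mass $u$ contributes the factor $M(u)=1/(1-\lambda f(u))$. Put
$$\rho(u)=\frac{\theta M(u)}u,\qquad R(s)=\int_a^s\rho(u)\,du.$$
Consider a node of mass $s>a$, on the event that it and its heavy descendants form a downward path. Apply (4) along this path. The powers of the masses telescope, and the edges below the node contribute $s^{1-\theta}G(s)$, where
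$$G(s)=\sum_{k\ge0}\ \int_{s=s_0>s_1>\cdots>s_k>a}\phi_0(s_k)\prod_{i=1}^k\phi_1(s_{i-1}-s_i)\rho(s_i)\,ds_i.\tag{12}$$
Equivalently, $G(s)=e^{R(s)}K_\lambda(s)$ with
$$K_\lambda(s)=\mathbb E\Big[\phi_0(s_k)\prod_{i=1}^k\phi_1(s_{i-1}-s_i)\Big].\tag{13}$$
In (13), $s_0=s$, and $s_1>\cdots>s_k$ are the points of a Poisson process of intensity $\rho$ on $(a,s)$.

**Lemma 3.2.** *We have $K_\lambda(s)\le C$. As $\lambda\uparrow\kappa$, $K_\lambda(s)$ converges to a positive limit $K_*(s)$ for each $s\in(a,1]$. Moreover, $K_\lambda(s)\to K_*(s_*)$ as $(\lambda,s)\to(\kappa,s_*)$.*

*Proof.* The bound follows from (11), because the gaps $s_{i-1}-s_i$ sum to less than $1$.

The intensities increase to a function $\rho_*(u)\le C|u-s_*|^{-2}$. Realize the processes on $(a,1)$ as thinnings $\Pi_\lambda\uparrow\Pi_*$ of a Poisson process of intensity $\rho_*$. As $\rho_*$ is not integrable at $s_*$, the points of $\Pi_*$ accumulate there from the left, and for $F=W$ also from the right.

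Let $N_j$ count the points of $\Pi_*$ whose distance from $s_*$ lies in $(2^{-j-1},2^{-j}]$. Then $\mathbb EN_j\le C2^j$. Consider the gaps in (13) whose endpoint farther from $s_*$ lies at such a distance. For all $\lambda$ and $s$ there are at most $2N_j+1$ of them, with total length at most $2^{1-j}$. By Hölder's inequality, the sum of their lengths raised to the power $3/4$ is at most
$$(2N_j+1)^{1/4}\,2^{3(1-j)/4}.$$
This has mean $O(2^{-j/2})$, so it is almost surely summable in $j$. By (11), the gaps contained in $[s_*-\delta,s_*+\delta]$ therefore contribute a factor that tends to $1$ as $\delta\to0$, uniformly in $\lambda$ and $s$.

Given $\delta$, fix a point of $\Pi_*$ within $\delta$ of $s_*$ on each available side. For $\lambda$ near $\kappa$, these points and the finitely many points beyond them belong to $\Pi_\lambda$. In both limits of the lemma, the factors outside the fixed points are thus eventually finite in number and have fixed arguments. They are continuous in $\lambda$. Hence the integrand in (13) converges almost surely, and bounded convergence applies.

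The smallest point of the limiting configuration is almost surely less than $2a$. So the limiting integrand is positive when all gaps are at most $a$, and this event has positive probability. $\square$

### 3.2 The Wiener index

Let $F=W$ and write
$$\lambda=\frac4{1+\varepsilon^2},\qquad r(y)=\varepsilon^2+y^2.$$
Let $\mathbb P_\lambda$ be the measure with density $e^{\lambda X}/\Psi(\lambda)$. For $\delta\le1/6$, let $\mathcal A_\delta$ be the event that two children of the root have mass greater than $\frac12-\delta$.

**Lemma 3.3.** *As $\varepsilon\to0$,*
$$\Psi(\lambda)\sim c\,e^{\pi\theta/\varepsilon}\int_0^{1/3}r(z)^{-2\theta}\,dz.$$
*If $\theta\ge1/4$, then $\mathbb P_\lambda(\mathcal A_\delta)\to1$. If $\theta<1/4$, then $\mathbb P_\lambda(\mathcal A_\delta)\le C\delta^{1-4\theta}$ for small $\varepsilon$.*

*Proof.* For $u=(1+y)/2$ we have $M(u)=(1+\varepsilon^2)/r(y)$ and
$$\rho(u)\,du=\frac{\theta(1+\varepsilon^2)}{(1+y)r(y)}\,dy=\theta\Big(\frac1{1+y}+\frac{1-y}{r(y)}\Big)dy.\tag{14}$$
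Put $A(y)=\int_{-\infty}^ydw/r(w)$, so that $A(y)+A(-y)=\pi/\varepsilon$. Integrating (14) gives
$$\rho(u)G(u)=g_\varepsilon(y)\,r(y)^{-1-\theta/2}e^{\theta A(y)},\qquad g_\varepsilon(y)=c_\varepsilon(1+y)^{\theta-1}K_\lambda(u),\tag{15}$$
where $c_\varepsilon$ has a positive finite limit.

Three disjoint subtrees cannot all be heavy. So the heavy nodes form either a downward path, or a path that forks once into two downward paths. Write $\Psi=G(1)+\Psi_{\rm fork}$ accordingly. Since $A(1)=\pi/\varepsilon-1+o(1)$, Lemma 3.2 shows that $e^{-\pi\theta/\varepsilon}G(1)$ has a positive finite limit.

For a fork, let $u>u'>1/3$ be the masses of the two heavy children of the branching node, and let $\eta=1-u-u'$. Apply (4) above that node, (5) at it, and (12) below it. The powers of the masses again telescope, and
$$\Psi_{\rm fork}=\frac1{\Gamma(\theta+1)}\iint_{u>u'>1/3}\rho(u)G(u)\,\rho(u')G(u')\,du'\,\hat\nu(d\eta),\tag{16}$$
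where
$$\hat\nu(d\eta)=\phi_2(\eta)\,\nu(d\eta)+\omega(\eta)\,d\eta.$$
The first part of $\hat\nu$ comes from forks at the root. The second comes from all other forks and has density
$$\omega(\eta)=\int_{[0,\eta)}\chi(1-\eta+\eta')\,\phi_2(\eta')\,\nu(d\eta').$$
Here $\chi$ accounts for the path from the root to the branching node:
$$\chi(s)\,ds=\sum_{k\ge1}\int_{1=s_0>\cdots>s_k\in ds}\ \prod_{i=1}^k\phi_1(s_{i-1}-s_i)\rho(s_i)\,ds_i.$$
The branching node has mass above $2/3$, where $\rho$ is uniformly bounded. Hence $\omega(\eta)\le C\eta^{2-\theta}$, and $\omega$ converges pointwise as $\varepsilon\to0$.

Substitute $u'=(1-z)/2$, so that $u=(1+z-2\eta)/2$ and $0\le\eta<z<1/3$. By (15) and (16),
$$\Psi_{\rm fork}=\frac{e^{\pi\theta/\varepsilon}}{2\Gamma(\theta+1)}\int_0^{1/3}r(z)^{-2\theta}J_\varepsilon(z)\,dz,\tag{17}$$
where
$$J_\varepsilon(z)=r(z)^{\theta-2}\int_{[0,z)}g_\varepsilon(-z)\,g_\varepsilon(z-2\eta)\exp\Big(-\int_{z-2\eta}^z\frac{\theta-(2+\theta)w}{r(w)}\,dw\Big)\hat\nu(d\eta).$$
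For $|w|\le z$,
$$\frac{\theta-(2+\theta)w}{r(w)}\ge\frac\theta{2r(w)}-C\ge\frac\theta{2r(z)}-C.$$
So the exponential in $J_\varepsilon$ is at most $Ce^{-\theta\eta/r(z)}$. This has three consequences.

1. $J_\varepsilon$ is uniformly bounded, and the contribution of $\omega$ to $J_\varepsilon(z)$ is $O(r(z))$.
2. For fixed $z>0$, $J_\varepsilon(z)$ converges as $\varepsilon\to0$, by Lemma 3.2 and dominated convergence. The exponential tends to $0$ when $z-2\eta\le0$.
3. If $(\varepsilon,z)\to(0,0)$ with $z\ge\varepsilon^{3/2}$, then $J_\varepsilon(z)$ tends to a positive constant.

For the third, substitute $\eta=r(z)\xi$ and note that $z/r(z)\to\infty$. For fixed $\xi$, the ratio $r(w)/r(z)$ tends to $1$ uniformly on $[z-2\eta,z]$. So the exponential tends to $e^{-2\theta\xi}$. Moreover $\phi_2(\eta)\to1$, and by Lemma 3.2 both factors $g_\varepsilon$ tend to the same $g_*>0$. Dominated convergence gives the limit $g_*^2(2\theta)^{\theta-2}$.

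If $\theta<1/4$, then $r(z)^{-2\theta}\le z^{-4\theta}$ is integrable. The integral in (17) converges, and together with the term $G(1)$ this proves the formula for $\Psi$.

If $\theta\ge1/4$, the total mass of $r(z)^{-2\theta}dz$ on $(0,1/3)$ tends to infinity. For every $\delta>0$, all but a vanishing fraction of it lies in $[\varepsilon^{3/2},\delta]$. The formula follows from the first and third consequences, and $G(1)$ is negligible.

Finally, $\mathcal A_\delta$ corresponds exactly to the first part of $\hat\nu$ with $z<2\delta$. Both claims about it follow from (17) and the same three consequences. $\square$

To invert the transform we need many edges that cut the tree almost in half. Let $\mathcal N$ be the number of nodes with $|2L_v-1|\le\varepsilon$.

**Lemma 3.4.** *For small $\varepsilon$, $\mathbb P_\lambda(\mathcal N<\theta/\varepsilon)\le e^{-c/\varepsilon}$.*

*Proof.* We compute $\mathbb E[e^{\lambda X}2^{-\mathcal N}]$ from (12) and (16), with $\rho((1+y)/2)$ multiplied by $\psi(y)$. Here $\psi=1/2$ on $[-\varepsilon,\varepsilon]$ and $\psi=1$ elsewhere. The bound $K_\lambda\le C$ holds for any intensity, and $\rho\le C\varepsilon^{-2}$. By (14), the modified $R((1+y)/2)$ equals
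$$\theta\int_{-\infty}^y\frac{\psi(w)}{r(w)}\,dw+O(\log(1/\varepsilon)).$$
The function $\psi/r$ is even and has total integral $3\pi/(4\varepsilon)$. For $y\le z$, its integrals up to $y$ and up to $-z$ sum to at most this total. So the path and fork terms are both at most $\varepsilon^{-C}e^{3\pi\theta/(4\varepsilon)}$.

Lemma 3.3 and Markov's inequality give
$$\mathbb P_\lambda(\mathcal N<\theta/\varepsilon)\le\varepsilon^{-C}\exp\big(-(\tfrac\pi4-\log2)\,\theta/\varepsilon\big),$$
and $\pi/4>\log2$. $\square$

*Proof of (3) and of Theorem 1.2.* Put $\gamma=4-\lambda$, so that $1/\varepsilon=2\gamma^{-1/2}+o(1)$. Lemma 3.3 becomes
$$\Psi(4-\gamma)\sim c\,j(\gamma)\exp(2\pi\theta\gamma^{-1/2}),\qquad j(\gamma)=\begin{cases}\gamma^{1/2-2\theta},&\theta>1/4,\\ \log(1/\gamma),&\theta=1/4,\\ 1,&\theta<1/4.\end{cases}\tag{18}$$
For large $x$, choose
$$\gamma=(\pi\theta/x)^{2/3},\qquad \sigma^2=\tfrac32\pi\theta\gamma^{-5/2},\qquad S=(X-x)/\sigma.$$
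Since $1/\sigma=o(\gamma)$, Taylor's formula in (18) gives $\mathbb E_\lambda e^{wS}\to e^{w^2/2}$ for every real $w$. The cubic remainder is $O(\gamma^{1/4})$. Thus $S$ is asymptotically standard normal under $\mathbb P_\lambda$.

We need a local version of this. Let $\mathcal G=\{\mathcal N\ge\theta/\varepsilon\}$ and condition on the unweighted tree process. By (7), under $\mathbb P_\lambda$ the variables $Z_vf(L_v)$ for the nodes counted by $\mathcal N$ are independent of each other and of the rest of $X$. They are exponential with means
$$f(L_v)M(L_v)\ge\frac1{10\varepsilon^2}.$$
As $\sigma^2$ has order $\varepsilon^{-5}$, on $\mathcal G$ the conditional characteristic function of $S$ has modulus at most
$$(1+c\varepsilon\zeta^2)^{-\theta/(2\varepsilon)}\le(1+c\theta\zeta^2/2)^{-1}\tag{19}$$
for small $\varepsilon$.

By Lemma 3.4, $\mathbb E_\lambda[e^{i\zeta S};\mathcal G]\to e^{-\zeta^2/2}$, and (19) is an integrable majorant. Fourier inversion shows that the density of $\mathbb P_\lambda(S\in\cdot\,,\mathcal G)$ converges uniformly to the standard normal density. Since $\mathbb P_\lambda(\mathcal G^c)=o(1/\sigma)$,
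$$\mathbb P(X>x)=\Psi(\lambda)e^{-\lambda x}\,\mathbb E_\lambda[e^{-\lambda\sigma S};S>0]\sim\frac{\Psi(\lambda)e^{-\lambda x}}{4\sigma\sqrt{2\pi}}.\tag{20}$$
Here $\sigma$ is a constant times $x^{5/6}$, and
$$2\pi\theta\gamma^{-1/2}-\lambda x=-4x+3(\pi\theta)^{2/3}x^{1/3}.$$
This proves (3) with $X$ in place of $X_n^W$.

Passing to $X^W=X+\theta$ changes only the constant. The right side of (3) changes by a factor $1+o(1)$ when $x$ changes by $o(1)$. For $x\le n^{1/6}$ it is of larger order than $\exp(-n^{1/5})$. So by (6), the symmetric difference of $\{X_n^W>x\}$ and $\{X^W>x\}$ has probability $o(\mathbb P(X^W>x))$. This proves (3).

Now let $\mathcal B$ be any event determined by the unweighted tree process. By (19), the density of $\mathbb P_\lambda(S\in\cdot\,,\mathcal G\cap\mathcal B)$ is at most $C\,\mathbb P_\lambda(\mathcal B)$. The computation in (20) then yields
$$\mathbb P(\mathcal B\mid X>x)\le C\,\mathbb P_\lambda(\mathcal B)+o(1).\tag{21}$$

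The increment of $\ell_v$ at time $k$ is at most $1/k$ in modulus. Apply Azuma's inequality from time $\max(n,v)$ and sum over $v$, with $s_v(n)=0$ for $v>n$. This shows that $\sup_v|L_v-s_v(n)/n|\le\delta/2$ outside an event of probability exponentially small in $n$. Outside that event,
$$\mathcal A_{\delta/2}\subset\mathcal A_{n,\delta}\subset\mathcal A_{2\delta}.$$
Theorem 1.2 follows from Lemma 3.3 and (21), with $\mathcal B=\mathcal A_{\delta/2}^c$ if $\beta\le3$ and $\mathcal B=\mathcal A_{2\delta}$ if $\beta>3$. $\square$

### 3.3 The internal path length

Here we invert the transform with a Hankel contour, as in Flajolet and Odlyzko (1990).

*Proof of (2).* Now $a=1/2$, so the heavy nodes form a path. With $K=K_*(1)>0$, Lemma 3.2 gives
$$\Psi(\lambda)=G(1)=\Big(\frac{2-\lambda}{1-\lambda}\Big)^\theta K_\lambda(1)\sim K(1-\lambda)^{-\theta}\qquad(\lambda\uparrow1).$$

As functions of $\lambda$, $\phi_0$ and $\phi_1$ are Laplace transforms of positive measures. They are analytic for $0<\operatorname{Re}\lambda<17/16$, and their moduli obey the upper bounds in (11). Hence (12) continues $\Psi$ analytically to this strip with $[1,\infty)$ removed. For $|\arg(\lambda-1)|\ge\pi/4$ it gives
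$$|\Psi(\lambda)|\le C\exp\Big(\theta\int_1^2\frac{dw}{|w-\lambda|}\Big)\le C\big(1+|1-\lambda|^{-\theta}\big).\tag{22}$$
The last step uses $|w-\lambda|\ge\max(c|1-\lambda|,\ w-1-|1-\lambda|)$. By Vitali's theorem,
$$x^{-\theta}\Psi(1+w/x)\to K(-w)^{-\theta}\qquad(|\arg w|>\pi/4).$$

Let $U$ be independent of $X$, with a smooth density supported in $[-\delta,\delta]$. Then $\mathbb Ee^{\lambda U}$ decreases rapidly in vertical strips, and
$$\mathbb P(X+U>x)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1/2}\Psi(\lambda)\,\mathbb E[e^{\lambda U}]\,e^{-\lambda x}\,\frac{d\lambda}\lambda.$$
Deform the contour so that it passes to the left of $1$ on the circle $|\lambda-1|=1/x$, follows the rays $\arg(\lambda-1)=\pm\pi/3$ up to $\operatorname{Re}\lambda=33/32$, and then continues vertically. The vertical parts contribute $O(e^{-33x/32})$.

On the rest substitute $\lambda=1+w/x$. By (22), dominated convergence and Hankel's formula,
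$$\mathbb P(X+U>x)\sim\frac{K\,\mathbb Ee^U}{\Gamma(\theta)}\,x^{\theta-1}e^{-x}.$$
The probability $\mathbb P(X>x)$ lies between $\mathbb P(X+U>x+\delta)$ and $\mathbb P(X+U>x-\delta)$. Letting $\delta\to0$ proves (2) for $X^P$, with $c_P=K/\Gamma(\theta)$. As before, (6) transfers it to $X_n^P$. $\square$

## 4 Lower tail bounds for unbounded edge weights

Fix $t>0$ and put $x=t\mu\theta\log n$. Like McDiarmid and Hayward (1996) and Ali Khan and Neininger (2007), we force a run of very uneven splits. We shorten the run by giving its edges large weights. For the Wiener index we place it where it cuts the tree in half.

**Lemma 4.1.** *Let the weights have finite positive mean and be independent or follow the dependent model. If $1\le z=z_n=o(x)$ and $H(z)<\infty$, then*
$$-\log\mathbb P(F_n>(1+t)\mathbb EF_n)\le(\kappa+o(1))\,x\,\frac{\log x+H(z)}z.$$

*Proof.* Fix $0<\delta<1/8$. We first note that
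$$\mathbb P\big(W_k\ge(1-\delta)\mu\theta k^2\log k\big)\to1\qquad(k\to\infty).\tag{23}$$
By truncation it suffices to show this for bounded weights. In that case $\mathbb E[W_k\mid T_k]=\mu\bar W_k$ has variance $O(k^4)$ by Lemma 2.2. Each weight is independent of all but boundedly many others, so
$$\mathbb E\operatorname{Var}(W_k\mid T_k)\le Ck^2\,\mathbb E\sum_vs_v^2=O(k^4).$$
Chebyshev's inequality gives (23).

In $T_k$, the subtree of the first child of the root grows as a Pólya urn. Its size satisfies
$$\mathbb P(s_2(k)=j)=\theta\,\frac{\Gamma(k-1)\Gamma(j-\alpha)}{\Gamma(k-\alpha)\Gamma(j)}\ge\frac ck\qquad(k/2\le j<k).\tag{24}$$

We now describe the event. For $F=P$, start at the root. For $F=W$, require that the first two subtrees of the root each have more than $(\frac12-\delta)n$ nodes, and start at the first child. The probability of this requirement tends to a positive constant. From the starting node, follow first children for
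$$m=\Big\lceil\frac{\kappa(1+7\delta/t)\,x}{(1-2\delta)z}\Big\rceil$$
steps. Require that each step loses at most $\delta n/m$ nodes and uses an edge of weight at least $z$. Weights along a downward path are independent in both models. So by (24), the event has probability at least
$$c\,(c\delta/m)^m\,e^{-mH(z)}.\tag{25}$$

On this event, each of the $m$ edges has $f(s_v/n)\ge(1-2\delta)/\kappa$. Together they contribute at least $(t+7\delta)\mu\theta\log n$ to $P_n/n$ or $W_n/n^2$.

Consider next the subtree at the end of the path and, for $F=W$, the second subtree of the root. Given their sizes, these are independent copies of the weighted tree. Each has at least $n/4$ nodes, and together they have at least $(1-4\delta)n$. Such a subtree of size $k$ contributes at least $W_k/(kn)$, because
$$f(s/n)\ge\frac{s(k-s)}{kn}.$$
By (23), with conditional probability tending to $1$ these subtrees contribute at least $(1-6\delta)\mu\theta\log n$.

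The total is then at least $(1+t+\delta)\mu\theta\log n$, so $F_n>(1+t)\mathbb EF_n$ for large $n$. Since $m\to\infty$ and $m\le Cx$, the claim follows by taking logarithms in (25) and letting $\delta\to0$. $\square$

*Proof of Theorem 1.3.* For every fixed $z\ge1$ we have $H(z)<\infty$. Lemma 4.1 bounds the negative logarithm of the probability by $(\kappa/z+o(1))\,x\log x$. Now let $z\to\infty$. $\square$

*Proof of Theorem 1.4.* Write $\Lambda=\Lambda(x)$. The assumption on $H$ gives $\mathbb Ee^{cZ}<\infty$ for some $c>0$, and Markov's inequality gives $\Lambda\ge c$ for large $x$. Since $Z$ is unbounded, $\Lambda=o(\log x)$.

For the lower bound on the probability, put $z_0=\log^2x$. If $z\le1$, the ratio defining $\Lambda$ is at least $\log x$. Uniformly for $z\ge z_0$,
$$\frac{\log x+H(z)}z\ge(1-o(1))\frac{H(z_0)}{z_0}=(1-o(1))\frac{\log x+H(z_0)}{z_0}.$$
So the infimum is attained up to a factor $1+o(1)$ in $[1,z_0]$, and Lemma 4.1 applies.

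For the upper bound, fix $\delta\in(0,1)$ and put $w=(1-\delta)\Lambda$. By the definition of $\Lambda$, $\mathbb P(Z\ge z)\le xe^{-\Lambda z}$ for all $z>0$. Integration gives $\mathbb Ee^{wZ}\le x^{1-\delta}/\delta$. Since $\kappa f(s)\le\min(1,4s)$, expanding the exponential yields
$$\mathbb Ee^{\kappa wf(s)(Z-\mu)}\le1+16s^2\,\mathbb Ee^{w|Z-\mu|}\le1+32s^2x^{1-\delta}/\delta.$$
Condition on the masses and apply Lemma 2.1 and Markov's inequality. This gives
$$\mathbb P\Big(\sum_{v\ge2}(Z_v-\mu)f(L_v)>(1-\delta)x\Big)\le\exp\big(-(1-\delta)^2\kappa x\Lambda+Cx^{1-\delta}/\delta\big).$$

Also $\bar X^F\le\bar X^P+\theta$. So (9) with $\lambda=\frac13\log x$ gives, for large $x$,
$$\mathbb P(\mu\bar X^F>\delta x/2)\le\exp(-c\delta x\log x).$$
This term and the error in (6) are negligible, because $\Lambda=o(\log x)$. By Lemma 2.2,
$$\mathbb P(F_n>(1+t)\mathbb EF_n)\le\exp\big(-((1-\delta)^2-o(1))\,\kappa x\Lambda\big).$$
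Letting $\delta\to0$ completes the proof. $\square$

**Remark 4.2.** For the Wiener index, Theorems 1.1 and 1.4 do not extend to the dependent model. Suppose all edges below a node share one exponential weight $Z$. When the root splits the tree almost in half, its edges contribute almost $Z/2$ to $W_n/n^2$. Together with (23), this gives the lower bound $e^{-(2+o(1))x}$, whereas independent weights give $e^{-(4+o(1))x}$.
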